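\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\JL}{\mathcal{J}_L}
\newcommand{\DA}{\mathcal{D}_{\mathrm{ARL}}}
\newcommand{\De}{\mathcal{D}_{\mathrm{e}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{The price of e-detectors: a near-quadratic law for\\ i.i.d.\ change detection with bounded divergences}
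\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding an e-detector is a general way to control the average run length (ARL) when the pre-change distribution is composite. We ask how much detection delay this can cost, for i.i.d.\ observations and Lorden's worst-case criterion. Consider dominated classes in which every pre-change law has bounded R\'enyi divergence, of some order above one, from a reference measure, and is within bounded Kullback--Leibler (KL) divergence of some post-change law. We prove that any ARL-valid procedure with delay $d$ can then be converted into a Shiryaev--Roberts e-detector with the same ARL guarantee and delay $O(d^2\log d)$. The constant depends on neither the dimension nor the ARL. The exponent two is attained in a noisy parity problem, for which we find both optimal delays with their sharp constants. If the R\'enyi bound is weakened to a KL bound, the gap can be exponential. We also determine, up to constants, the minimax delay for detecting that a unit Gaussian mean in $\mathbb{R}^k$ has vanished, and that a law on $2k$ points with constant asymmetry has become symmetric. For ARL targets between $k$ and a fixed power of $k$, the rates are $k^{1/3}$ and $k^{2/5}$, while every e-detector needs $k^{1/2}$ and $k^{2/3}$. Our faster procedures pay for their speed with early false alarms. The main tool is a reverse hypercontractive inequality for a resampling operator that does not depend on the pre-change law.
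\end{abstract}

\section{Introduction}

Independent observations $X_1,X_2,\dots$ arrive one at a time. The first $\nu$ have a common law $P$ from a class $\cP$, and the rest have a common law $Q$ from a class $\cQ$. None of $P$, $Q$ and the changepoint $\nu$ is known. We write $\PP_{P,\nu,Q}$ for the law of the stream, $\PP_{P,\infty}$ when there is no change, and $\PP_{0,Q}$ when $\nu=0$.

A change detection procedure is a stopping time $N\ge1$. It controls the average run length (ARL) at $\gamma=1/\alpha\ge2$ if
\begin{equation}\label{eq:arl}
\inf_{P\in\cP}\E_{P,\infty}N\ge\gamma .
\end{equation}
Its speed is measured by Lorden's worst average delay \cite{lorden},
\begin{equation}\label{eq:lorden}
\JL(N):=\sup_{P\in\cP,\,Q\in\cQ}\ \sup_{\nu\ge0}\ \esssup\ \E_{P,\nu,Q}\big[(N-\nu)_+\mid\cF_\nu\big].
\end{equation}
The classical objective is to minimize \eqref{eq:lorden} subject to \eqref{eq:arl}. We denote the infimum by $\DA(\gamma)$.

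Shin, Ramdas and Rinaldo \cite{srr} approach this objective through \emph{e-detectors}. These are nonnegative adapted processes $M$ with $\E_{P,\infty}M_\tau\le\E_{P,\infty}\tau$ for all stopping times $\tau$ and all $P\in\cP$. The threshold rule $\inf\{n\ge1:M_n\ge\gamma\}$ always satisfies \eqref{eq:arl}. Let $\De(\gamma)$ be the infimum of \eqref{eq:lorden} over all such rules. Then $\DA\le\De$, and the gap between the two measures how far the whole framework, however well tuned, can be improved on its own objective. This paper determines how large that gap can be when divergences are bounded.

\subsection{Prior work and our contributions}

When $\cP$ and $\cQ$ are singletons, CUSUM is exactly optimal \cite{moustakides}, and both delays are $(1+o(1))\log\gamma/\KL(Q\|P)$ as $\gamma\to\infty$ \cite{lorden,srr}. Ram and Ramdas \cite{ram} extend the lower bound to any fixed composite class and match it with an e-detector for bounded means. Ramdas \cite{universality} characterizes the stopping times that arise from e-detectors. In particular, they satisfy
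\begin{equation}\label{eq:fhi}
\PP_{P,\infty}(N\le n)\le n/\gamma\qquad\text{for all }n\ge1,\ P\in\cP,
\end{equation}
as one sees by taking $\tau=N\wedge n$. Under \eqref{eq:fhi}, detectability is equivalent to sequential testability \cite{characterization}.

The ARL alone is a weaker requirement, as Mei \cite{mei} and others have warned. The results closest to ours are two examples of Ramdas \cite{characterization,meaningless} in which $\DA(\gamma)\le2$ for every $\gamma$, although $\cP$ cannot be tested against $Q$. In the example of \cite{meaningless}, $\De(\gamma)=\gamma$ for integers $\gamma\ge3$. The procedure there guesses $P$ and offsets many early false alarms by a very long run after a correct guess. Our fast procedures use the same accounting.

\paragraph*{Limitations of prior work.} The positive results fix the classes and let $\gamma\to\infty$, which hides the effect of dimension. The counterexamples are singular: a delay that stays bounded as $\gamma\to\infty$ forces $\KL(Q\|P)=\infty$ (see Lemma~\ref{lem:lorden}). With finite divergences, the reward for a correct guess is limited, and neither line of work says how much can then be gained over e-detectors.

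\paragraph*{Our contributions.}
\begin{enumerate}
\item We prove a lower bound on the delay of every ARL-valid procedure in terms of the best e-detector. For dominated classes with a uniform R\'enyi bound and a uniform KL bound, $\De=O(\DA^2\log(2\DA))$ (Theorem~\ref{thm:main}). No convexity, compactness or bound on the dimension is needed.
\item We show that the exponent two is attained, even with likelihood ratios in $[1/2,3/2]$ (Theorem~\ref{thm:parity}). We also show that the gap can be exponential if the R\'enyi bound is replaced by a KL bound (Proposition~\ref{prop:kl}).
\item We find $\DA(\gamma)$ up to absolute constants, for every dimension and every $\gamma\ge2$, in two problems where a signal of constant size disappears (Theorem~\ref{thm:rates}). The exponents of the dimension are $1/3$ and $2/5$, in place of the testing exponents $1/2$ and $2/3$.
\end{enumerate}
The examples are suggested by a remark in \cite[Section 2.6]{srr}. After treating the onset of dependence or asymmetry, the authors note that they know no powerful method when the pre- and post-change classes are swapped. We study finite-dimensional, separated versions of such swapped problems.

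\subsection{Example: a dependence that disappears}\label{sec:example}

Each observation is a pair $x=(a,y)\in\{0,1\}^k\times\{\pm1\}$. After the change, its law $Q$ is uniform, so $a$ and $y$ are independent. Before the change, $y$ agrees with an unknown parity of $a$ with probability $3/4$:
\begin{equation}\label{eq:parity}
\frac{dP_\theta}{dQ}=1+\frac{\chi_\theta}{2},\qquad \chi_\theta(a,y):=y(-1)^{\langle a,\theta\rangle},\qquad \theta\in\Theta:=\{0,1\}^k\setminus\{0\}.
\end{equation}
Take $\gamma=k^2$ with $k$ large. About $5.3k$ observations are needed to learn $\theta$, and as many to test whether any dependence is present. By \eqref{eq:fhi}, no e-detector reacts sooner to a change at time zero.

Now consider a procedure that raises an alarm with probability $1/d$ at each step until it has learned $\theta$. It then monitors $\chi_\theta$ with a rule tuned to delay $d$. Its worst average delay is at most $d$. It survives the learning phase with probability about $e^{-5.3k/d}$, and then runs for about $e^{0.144d}$ steps. The ARL constraint is therefore met with $d\approx6.1\sqrt k$. We will show that this is asymptotically optimal. We will also show that, up to a logarithm, no problem with bounded likelihood ratios allows a larger gain.

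\paragraph*{Paper outline.} Section~\ref{sec:setup} fixes the setting and records two elementary lemmas. Section~\ref{sec:main} gives the general bound, and Section~\ref{sec:sharp} examines its sharpness. Section~\ref{sec:rates} treats the Gaussian and symmetry problems. A discussion follows, and the proofs are in the appendices.

\section{E-detectors, tests and run lengths}\label{sec:setup}

\subsection{Problem setup}

Observations take values in a measurable space $\cX$. Procedures may randomize: $\cF_n$ is generated by $(X_i,U_i)_{i\le n}$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the data. Throughout, the classes are \emph{dominated}, in the sense that every law in $\cP\cup\cQ$ is absolutely continuous with respect to some fixed $P_0\in\cP$. On a finite space, it suffices that $\cP$ contain a law with full support.

Since $M_n=n$ is an e-detector,
\begin{equation}\label{eq:trivial}
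1\le\DA(\gamma)\le\De(\gamma)\le\lceil\gamma\rceil .
\end{equation}
We write $\lesssim$ and $\asymp$ for bounds that hold up to absolute constants.

\subsection{Two elementary lemmas}

Following \cite{srr}, an \emph{$\mathrm e_j$-process} is a nonnegative adapted process $\Lambda^{(j)}$ that equals one before time $j$ and satisfies $\E_{P,\infty}[\Lambda^{(j)}_\tau\mid\cF_{j-1}]\le1$ for all $\tau$ and all $P\in\cP$. The sum $M_n=\sum_{j\le n}\Lambda^{(j)}_n$ is an e-detector, called a Shiryaev--Roberts (SR) e-detector. The first lemma is Lorden's reduction to testing, in the form given in \cite[Section 6.2]{srr}.

\begin{lemma}\label{lem:test}
Let $\phi:\cX^n\to\{0,1\}$ satisfy $P^n(\phi=1)\le1/\gamma$ for all $P\in\cP$ and $Q^n(\phi=1)\ge p$ for all $Q\in\cQ$. Then some SR e-detector, thresholded at $\gamma$, has worst average delay at most $n/p$.
\end{lemma}

The second lemma lists standard consequences of a bound on the delay.

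\begin{lemma}\label{lem:lorden}
Suppose $\JL(N)\le d$, and let $\ell=\lceil4d\rceil$.
\begin{enumerate}
\item[(a)] Fix $Q\in\cQ$ and $\nu\ge0$. After $P_0$-almost every history of length $\nu$ without an alarm, $\ell$ further observations from $Q$ cause an alarm with probability at least $3/4$. Hence $\PP_{0,Q}(N>j\ell)\le4^{-j}$ for all integers $j\ge0$.
\item[(b)] If $P\in\cP$, $Q\in\cQ$ and $K\ge1$ satisfy $\KL(Q\|P)\le K$, then for all integers $t\ge0$,
\begin{equation}\label{eq:residual}
\E_{P,\infty}N\le\E_{P,\infty}(N\wedge t)+e^{3K\ell}\,\PP_{P,\infty}(N>t).
\end{equation}
In particular, $\E_{P,\infty}N\le e^{3K\ell}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:setup}.

\section{A near-quadratic bound for e-detectors}\label{sec:main}

\subsection{The main bound}

For $\rho>1$ and $P\ll\mu$, the R\'enyi divergence is $\mathrm R_\rho(P\|\mu):=(\rho-1)^{-1}\log\int(dP/d\mu)^\rho\,d\mu$. It is infinite if $P\not\ll\mu$. We use two assumptions, with constants $\rho\in(1,\infty)$ and $K\ge1$.
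\begin{enumerate}
\item[(A1)] There is a probability measure $\mu\ll P_0$ such that $\mathrm R_\rho(P\|\mu)\le K$ for all $P\in\cP$.
\item[(A2)] For every $P\in\cP$ there is a $Q\in\cQ$ with $\KL(Q\|P)\le K$.
\end{enumerate}
Both hold if $|\log(dP/dQ_0)|\le K$ for one $Q_0\in\cQ$ and all $P\in\cP$. They also hold, with $K$ independent of $k$, for laws $\mathcal N(\theta,I_k)$ whose means lie in a ball of fixed radius.

\begin{theorem}\label{thm:main}
Let $\cP$ and $\cQ$ be dominated classes satisfying (A1) and (A2). Suppose that some procedure controls the ARL at $\gamma$ and has worst average delay at most $d$. Then some SR e-detector, thresholded at $\gamma$, has worst average delay at most
\[
C_\rho\,K\,d^2\,(K+\log d),
\]
where $C_\rho$ depends only on $\rho$. Consequently, for a constant $c>0$ depending only on $\rho$ and $K$,
\[
c\,\sqrt{\frac{\De(\gamma)}{\log(2\De(\gamma))}}\ \le\ \DA(\gamma)\ \le\ \De(\gamma)\qquad\text{for all }\gamma\ge2 .
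\]
\end{theorem}

The proof starts from Lemma~\ref{lem:lorden}. For $t\le\gamma/2$, the event $\{N>t\}$ has probability at least $e^{-O(Kd)}$ under every $P$, and at most $e^{-\Omega(t/d)}$ under every $Q$. When $t$ is much larger than $Kd^2$, the first probability is far larger than the second. This does not yet give a test, because the event may almost never occur under either class. The next subsection turns it into one.

\subsection{From a rare event to a test}

We group the data into batches of $64$ observations. To a batch $z=(z_1,\dots,z_{64})$ and a number $\eta\in(0,1/2]$, we associate the measure
\[
S_z:=\frac1{64}\sum_{i=1}^{64}\delta_{z_i}+\eta\mu .
\]
For $f:\cX^t\to[0,\infty)$ and batches $z^1,\dots,z^t$, let $S_tf(z^1,\dots,z^t):=\int f\,d(S_{z^1}\otimes\dots\otimes S_{z^t})$. Up to normalization, $S_t$ averages $f$ over all streams formed by taking one point from each batch, with an occasional point drawn from $\mu$ instead. It can be evaluated without knowing $P$.

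\begin{lemma}[Reverse hypercontractivity of resampling]\label{lem:rhc}
Suppose $\mathrm R_\rho(P\|\mu)\le K$. Put $\lambda=1-1/\rho$ and
\begin{equation}\label{eq:q}
q:=\log_2\frac{e^K}{\eta}+\frac1\lambda\log_2\frac{2}{\lambda\eta},\qquad s:=\frac1q .
\end{equation}
Then for all $t\ge1$ and all bounded measurable $f:\cX^t\to[0,\infty)$,
\[
\|S_tf\|_{-s}\ \ge\ e^{-\eta t}\,\|f\|_{s},
\]
where $\|g\|_p:=(\E g^p)^{1/p}$ and all coordinates are i.i.d.\ with law $P$.
\end{lemma}

Reverse hypercontractivity is due to Borell \cite{borell}, and Mossel, Oleszkiewicz and Sen \cite{mos} proved it on arbitrary product spaces. Liu, van Handel and Verd\'u \cite{lhv} used it for converse bounds in hypothesis testing, and Dikstein and Hopkins \cite{dh} derived it from sampling properties. Closest to our use, Nagda and Wein \cite{nw} apply the Gaussian inequality to strengthen weak tests. On a general product space, the usual noise operator draws from $P$, which we do not know. In Lemma~\ref{lem:rhc} the data supply nearly all of the noise, so $q$ grows only like $\log(1/\eta)$. This matters because we must take $\eta$ of order $1/d$.

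\begin{proposition}\label{prop:amplify}
Assume (A1). Let $\JL(N)\le d$ and $\ell=\lceil4d\rceil$, and define $q$ by \eqref{eq:q} with $\eta=1/(10\ell)$. Suppose that, for some integer $r\ge1$,
\begin{equation}\label{eq:survive}
\inf_{P\in\cP}\PP_{P,\infty}(N>r\ell)\ \ge\ \gamma\,2^{-(r-1)/q}.
\end{equation}
Then some SR e-detector, thresholded at $\gamma$, has worst average delay at most $128\,r\ell$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:main}.

\begin{remark}\label{rem:early}
The contrapositive shows what it costs to beat e-detectors under (A1). Whenever $r\ell<\De(\gamma)/128$, there is a pre-change law under which $N$ survives to time $r\ell$ with probability less than $\gamma2^{-(r-1)/q}$. A speed-up by a factor much larger than $q\log\gamma$ therefore makes an early false alarm almost certain under some $P\in\cP$.
\end{remark}

\section{Sharpness of the bound}\label{sec:sharp}

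\subsection{The exponent two is attained}

Return to the parity problem \eqref{eq:parity}, with $\cP=\{P_\theta:\theta\in\Theta\}$ and $\cQ=\{Q\}$. It satisfies (A1) and (A2) with $\mu=Q$, $K=1$ and any $\rho$. Let
\[
I_0:=\KL(P_\theta\|Q)=\tfrac34\log3-\log2,\qquad I_1:=\KL(Q\|P_\theta)=\tfrac12\log\tfrac43,\qquad n_0:=\frac{k\log2}{I_0}.
\]

\begin{theorem}\label{thm:parity}
In the parity problem, let $k\to\infty$ with $\gamma/k\to\infty$ and $\log\gamma=o(k)$. Then
\[
\De(\gamma)=(1+o(1))\,n_0\qquad\text{and}\qquad\DA(\gamma)=(1+o(1))\,d_*,
\]
where $d_*$ is the positive solution of
\begin{equation}\label{eq:dstar}
I_1d_*-\frac{n_0}{d_*}=\log\gamma .
\end{equation}
In particular, if also $\log\gamma=o(\sqrt k)$, then $\De(\gamma)=(I_1+o(1))\,\DA(\gamma)^2$.
\end{theorem}

Equation \eqref{eq:dstar} is Lorden's relation $I_1d=\log\gamma$ with one extra term. That term is the logarithm of the probability of surviving until $\theta$ has been learned.

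\subsection{Bounded KL divergence is not enough}

Under (A2) alone, \eqref{eq:trivial} and Lemma~\ref{lem:lorden}(b) give $\De\le\exp(O(K\DA))$. An exponential gap does occur if the R\'enyi divergence in (A1) is replaced by the KL divergence.

\begin{proposition}\label{prop:kl}
For every sufficiently large integer $\gamma$, there are a class $\cP$ and a single post-change law $Q$ on a finite space, with $\KL(P\|Q)\le1$ and $\KL(Q\|P)\le1$ for all $P\in\cP$, such that $\DA(\gamma)\lesssim\log\gamma$ and $\De(\gamma)\ge\gamma/9$.
\end{proposition}

Both results are proved in Appendix~\ref{app:sharp}.

\section{Application to two swapped problems}\label{sec:rates}

Polynomial gaps also appear in familiar models. We consider two, indexed by $\kappa\in\{1,2\}$.

\paragraph*{A Gaussian mean vanishes ($\kappa=1$).} Here $\cP=\{\mathcal N(\theta,I_k):\|\theta\|_2=1\}$ and $\cQ=\{\mathcal N(0,I_k)\}$.

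\paragraph*{Symmetry is restored ($\kappa=2$).} Here $\cX=\{\pm1,\dots,\pm k\}$. The class $\cQ$ consists of all laws symmetric about zero, and $\cP$ of all laws with $\sum_{i=1}^k|P(i)-P(-i)|\ge1/8$. This is a separated version of Example 6 of \cite{srr} with the classes swapped.

\begin{theorem}\label{thm:rates}
In both problems, for all $k\ge1$ and $\gamma\ge2$,
\[
\DA(\gamma)\asymp\min\big\{\gamma,\ k^{\kappa/(2\kappa+1)}+\log\gamma\big\}
\]
and
\[
\min\big\{\gamma,\ k^{\kappa/(\kappa+1)}\big\}\lesssim\De(\gamma)\lesssim k^{\kappa/(\kappa+1)}\log\gamma .
\]
\end{theorem}

The proof, in Appendix~\ref{app:rates}, does not use Theorem~\ref{thm:main}. Table~\ref{tab} compares the three examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
What disappears at the change & Best ARL-valid procedure & Best e-detector\\
\midrule
A unit Gaussian mean in $\mathbb R^k$ & $k^{1/3}$ & $k^{1/2}$, up to a factor $\log k$\\
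Constant asymmetry on $2k$ points & $k^{2/5}$ & $k^{2/3}$, up to a factor $\log k$\\
A noisy parity of $k$ bits & $k^{1/2}$ & $k$\\
\bottomrule
\end{tabular}
\caption{\em Order of the optimal worst average delay when $\gamma=k^2$.}\label{tab}
\end{table}

Informally, the exponents arise as follows. From $t\le k$ past observations one can learn a statistic whose squared signal-to-noise ratio is of order $(t/k)^\kappa$. This statistic can notice a change within $d$ steps once $d(t/k)^\kappa\gtrsim1$. The same trade-off is known from testing with unequal sample sizes \cite{bv,gp}. An e-detector must reach this point by time $t\asymp d$. An ARL-valid procedure has until $t\asymp d^2$, because a survival probability of $e^{-t/d}$ can later be offset by a run of length $e^{\Omega(d)}$.

\section{Discussion}

\subsection{What the faster procedures mean}

We do not recommend the faster procedures for practice. They show that in high dimension Lorden's minimax problem has its own rates, different from those of testing, and that it rewards early false alarms even when all likelihood ratios are bounded. This supports the case made in \cite{meaningless} for requiring \eqref{eq:fhi}. In the other direction, Theorem~\ref{thm:main} shows that the ARL keeps a definite meaning under (A1) and (A2). A valid procedure with delay $d$ guarantees the existence of one that also satisfies \eqref{eq:fhi} and has delay $O(d^2\log(2d))$.

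\subsection{Future directions}

We do not know whether the factor $\log d$ in Theorem~\ref{thm:main} is necessary. The proof uses the essential supremum in \eqref{eq:lorden} to control the procedure on resampled histories, so it does not cover Pollak's delay. It also needs i.i.d.\ observations within each regime. Finally, the e-detector that it produces is built for one threshold and averages over exponentially many streams. We make no claim about its computational cost.

\section{Summary}

For dominated i.i.d.\ classes satisfying (A1) and (A2), the best e-detector has delay at most the square of the optimal ARL-constrained delay, up to a logarithmic factor. The square is attained by noisy parities, and the R\'enyi condition cannot be weakened to a KL condition. Detecting a vanishing Gaussian mean or restored symmetry gives smaller polynomial gaps, with minimax exponents $1/3$ and $2/5$.

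\appendix

\section{Main proofs}

\subsection{Proofs for statements in Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $\phi_j=\phi(X_j,\dots,X_{j+n-1})$. Let $\Lambda^{(j)}_t$ equal $1$ for $t<j$, $0$ for $j\le t<j+n-1$, and $\gamma\phi_j$ afterwards. For any stopping time $\tau$,
\[
\Lambda^{(j)}_\tau\le\one\{\tau<j\}+\one\{\tau\ge j\}\,\gamma\phi_j .
\]
The indicators are $\cF_{j-1}$-measurable and $\phi_j$ is independent of $\cF_{j-1}$, so $\Lambda^{(j)}$ is an $\mathrm e_j$-process. The SR sum reaches $\gamma$ as soon as one window is rejected. The disjoint windows starting at $\nu+1,\nu+n+1,\dots$ are independent of $\cF_\nu$ and of each other, and each is rejected with probability at least $p$. The conditional delay is therefore at most $n/p$ after every history.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lorden}]
(a) Use \eqref{eq:lorden} with $P=P_0$. By Markov's inequality, the conditional probability of no alarm in the next $\ell$ steps is at most $d/\ell\le1/4$. Since $Q\ll P_0$, this bound can be iterated under $\PP_{0,Q}$.

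(b) The same bound holds after $P$-almost every history without an alarm. For such a history, let $p\ge3/4$ and $p'$ be the probabilities of an alarm in the next $\ell$ steps under $Q$ and under $P$. The data processing inequality gives $K\ell\ge p\log(1/p')-\log2$. Since $K\ell\ge4$, we get $p'\ge e^{-2K\ell}$. This holds at every time. On $\{N>t\}$, the conditional mean of $N-t$ under $\PP_{P,\infty}$ is therefore at most $\ell e^{2K\ell}\le e^{3K\ell}$, which gives \eqref{eq:residual}.
\end{proof}

\subsection{Proofs for statements in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:rhc}]
By monotone convergence, we may assume that $f$ is bounded away from zero. From \eqref{eq:q} we have $q\ge q\lambda\ge2$.

\emph{Step 1: reduction for $t=1$.} Scale $f$ so that $\eta\int f\,d\mu=1$, and put $u=f^s$ and $w=(S_1f)^s$. The claim becomes
\begin{equation}\label{eq:onestep}
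\E[1/w]\;\E u\le e^{\eta s}.
\end{equation}
Let $\bar u=\min(u,2)$ and $Y=\frac1{64}\sum_i\bar u(z_i)^2$. We have $S_1f=1+\frac1{64}\sum_iu(z_i)^q$. Since power means increase with their order and $q\ge2$,
\begin{equation}\label{eq:w}
w^2\ge\max(1,Y).
\end{equation}
We treat the two parts of $u=\bar u+(u-2)_+$ separately.

\emph{Step 2: the bounded part.} We show that $\E[1/w]\,\E\bar u\le1$. If $\E\bar u\le1$, this follows from $w\ge1$. Otherwise $\omega:=\E\bar u^2\in(1,4]$. Let $\sigma^2=\Var\bar u$. The map $x\mapsto x^2$ is $4$-Lipschitz on $[0,2]$, so $\Var Y\le16\sigma^2/64=\sigma^2/4$. For all $y\ge0$,
\begin{equation}\label{eq:taylor}
\max(y,\tfrac14)^{-1/2}\le1-\tfrac12(y-1)+2(y-1)^2 .
\end{equation}
Indeed, for $y=x^2$ with $x\ge1/2$,
\[
\frac1x-1+\frac{y-1}2=\frac{x+2}{2x(x+1)^2}\,(y-1)^2\le\frac{10}9(y-1)^2,
\]
and the right side of \eqref{eq:taylor} is decreasing on $[0,1/4]$. By \eqref{eq:w}, $w^2/\omega\ge\max(Y/\omega,1/4)$. We apply \eqref{eq:taylor} at $y=Y/\omega$, which has mean one, and use $\omega>1$ to get
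\[
\E[1/w]\le\omega^{-1/2}\Big(1+\frac{\sigma^2}{2\omega^2}\Big)\le\omega^{-1/2}e^{\sigma^2/(2\omega)} .
\]
Also $\E\bar u=(\omega-\sigma^2)^{1/2}\le\omega^{1/2}e^{-\sigma^2/(2\omega)}$. The product of the two bounds is one.

\emph{Step 3: the tail.} H\"older's inequality with exponents $1/\lambda$ and $\rho$ gives
\[
\E u^{q\lambda}=\int f^\lambda\,\frac{dP}{d\mu}\,d\mu\le\Big(\int f\,d\mu\Big)^\lambda e^{\lambda K}=\Big(\frac{e^K}{\eta}\Big)^\lambda .
\]
For $x\ge0$ and $p\ge1$ we have $(x-1)_+\le x^p/p$. Taking $x=u/2$ and $p=q\lambda$, and then using \eqref{eq:q},
\[
\E(u-2)_+\le\frac2{q\lambda}\Big(\frac{2^{-q}e^K}{\eta}\Big)^\lambda=\frac{2}{q\lambda}\cdot\frac{\lambda\eta}{2}=\eta s .
\]
Since $w\ge1$, Steps 2 and 3 give $\E[1/w]\,\E u\le1+\eta s$. This proves \eqref{eq:onestep}.

\emph{Step 4: tensorization.} We use induction on $t$. Write $f=f(x,x')$ with $x\in\cX$ and $x'\in\cX^{t-1}$, and let $z'$ denote the last $t-1$ batches. Set
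\[
g(x,z')=S_{t-1}[f(x,\cdot)](z'),\qquad h(x')=\|f(\cdot,x')\|_s .
\]
For fixed $z'$, the case $t=1$ and the reverse Minkowski inequality (valid as $0<s\le1$) give
\[
\|S_tf(\cdot,z')\|_{-s}\ge e^{-\eta}\,\|g(\cdot,z')\|_s\ge e^{-\eta}\,S_{t-1}h(z').
\]
Take $\|\cdot\|_{-s}$ in $z'$ and apply the induction hypothesis to $h$. Since $\|h\|_s=\|f\|_s$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
Let $t=r\ell$, so that $\eta t=r/10$. For $x\in\cX^t$, let $f(x)$ be the probability, over $U_1,\dots,U_t$, that $N$ raises no alarm on the stream $x$. From $64t$ observations, compute
\[
V=S_tf,\qquad\phi=\one\{V\le v\},\qquad\text{where } v=e^{-r/10}\,2^{-(r-1)} .
\]

\emph{Level.} Fix $P\in\cP$. Since $0\le f\le1$, condition \eqref{eq:survive} gives $\E f^s\ge\E f\ge\gamma2^{-(r-1)s}$. By Markov's inequality and Lemma~\ref{lem:rhc},
\[
P^{64t}(V\le v)\le v^s\,\E V^{-s}\le\frac{v^se^{sr/10}}{\E f^s}\le\frac1\gamma .
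\]

\emph{Power.} Fix $Q\in\cQ$. The batches are independent, so under $Q^{64t}$ we have $\E V=\int f\,d(Q+\eta\mu)^{\otimes t}$. The measure $(Q+\eta\mu)^{\otimes\ell}$ is the sum of $Q^{\ell}$ and a positive measure of mass $(1+\eta)^\ell-1\le e^{1/10}-1$. Moreover, $Q+\eta\mu\ll P_0$. By Lemma~\ref{lem:lorden}(a), after almost every history without an alarm, the next blocks of length $\ell$ that cause no alarm have total mass at most $\frac14+e^{1/10}-1$. Here each block includes its uniform variables. Integrating out the $r$ blocks from last to first gives $\E V\le(e^{1/10}-\frac34)^r$. Since $e^{1/10}(e^{1/10}-\frac34)<\frac12$,
\[
Q^{64t}(V>v)\le\frac{\E V}{v}\le2^{-r}\,2^{r-1}=\frac12 .
\]
Lemma~\ref{lem:test}, with $n=64t$ and $p=1/2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the given procedure. Take $\ell$ and $q$ as in Proposition~\ref{prop:amplify}, and let $r=1+\lceil5qK\ell\rceil$. Since $d\ge1$, we have $4\le\ell\le5d$, and $q$ is at most $K+\log d$ times a constant depending on $\rho$. Hence $128r\ell\le C_\rho Kd^2(K+\log d)$.

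If $r\ell>\gamma/2$, the SR e-detector $M_n=n$ has delay $\lceil\gamma\rceil\le2r\ell$. Otherwise, (A2), \eqref{eq:arl} and \eqref{eq:residual} with $t=r\ell$ give, for every $P\in\cP$,
\[
\PP_{P,\infty}(N>r\ell)\ge\frac\gamma2\,e^{-3K\ell}\ge\gamma\,2^{-5K\ell}\ge\gamma\,2^{-(r-1)/q},
\]
where the middle step uses $K\ell\ge4$. Proposition~\ref{prop:amplify} now gives the first claim. For the second, let $d\downarrow\DA(\gamma)$ and use $\log\DA\le\log\De$.
\end{proof}

\section{Remaining proofs}

\subsection{Proofs for statements in Section~\ref{sec:sharp}}\label{app:sharp}

We first collect four facts about the parity problem. Fix $\varepsilon\in(0,1)$, and set $n_+=\lceil(1+\varepsilon)n_0\rceil$ and $n_-=\lfloor(1-\varepsilon)n_0\rfloor$. Below, $k$ is large, and $c>0$ depends only on $\varepsilon$ and may change from line to line. Let $L_\theta$ be the likelihood ratio of $P_\theta$ to $Q$ on the sample at hand. Under $Q$, the signs $\chi_\theta$ are centered and uncorrelated, hence pairwise independent. So the $L_\theta$ are pairwise independent under $Q$. Also, for $\theta'\ne\theta$, $L_{\theta'}$ has the same law under $P_\theta$ as under $Q$.

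\medskip\noindent
(i) \emph{From $n_+$ observations, one can test $\cP$ against $Q$ with level $e^{-ck}$ and power $1-o(1)$. One can also recover $\theta$ with probability $1-o(1)$.}

Let $A_\theta=\{L_\theta\ge2^{(1+\varepsilon/2)k}\}$. By Hoeffding's inequality, $A_\theta$ fails with probability at most $e^{-ck}$ under $P_\theta$. By Markov's inequality, $A_{\theta'}$ has probability at most $2^{-(1+\varepsilon/2)k}$ under $Q$, and also under $P_\theta$ for $\theta\neq\theta'$. Reject $\cP$ if no $A_\theta$ occurs, and estimate $\theta$ by the first index whose event occurs (arbitrarily if there is none). A union bound gives both claims.

\medskip\noindent
(ii) \emph{Let $\bar P^n$ be the average of $P_\theta^n$ over $\Theta$. Then $\TV(\bar P^{n},Q^{n})\le e^{-ck}$ for $n\le n_-$.}

It suffices to take $n=n_-$. Let $\tilde L_\theta=L_\theta\one\{L_\theta\le2^{(1-\varepsilon/2)k}\}$. By Hoeffding's inequality,
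\[
\E_Q(L_\theta-\tilde L_\theta)=P^n_\theta\big(L_\theta>2^{(1-\varepsilon/2)k}\big)\le e^{-ck}.
\]
By pairwise independence, the average of the $\tilde L_\theta$ has variance at most $2^{(1-\varepsilon/2)k}/(2^k-1)$ under $Q$. The average of the $L_\theta$ is therefore exponentially close to one in $L^1(Q^n)$.

\medskip
The other two facts follow from Stein's lemma. For fixed $p\in(0,1)$, it states that the smallest level of a randomized test of $P_\theta^b$ against $Q^b$ with power $p$ is $e^{-(1+o(1))I_1b}$ as $b\to\infty$. This is uniform in $k$ and $\theta$, because the law of the likelihood ratio depends on neither. In (iii) and (iv), the $o(1)$ terms refer to $d\to\infty$.

\medskip\noindent
(iii) \emph{For known $\theta$, some procedure has conditional delay at most $d$ after every history, and ARL at least $e^{(1-o(1))I_1d}$ under $P_\theta$.}

Apply Lemma~\ref{lem:test} to the class $\{P_\theta\}$ and the optimal test on $b=\lfloor pd\rfloor$ observations. Then let $p\uparrow1$.

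\medskip\noindent
(iv) \emph{If $\JL(N)\le d$, then $\E_{P_\theta,\infty}[(N-t)_+\mid\cF_t]\le e^{(1+o(1))I_1d}$ for all $t$ and $\theta$.}

After any history without an alarm, $b=\lceil d/(1-p)\rceil$ observations from $Q$ cause an alarm with probability at least $p$, by Markov's inequality. Under $P_\theta$, this probability is then at least $e^{-(1+o(1))I_1b}$. The remaining mean run length is thus at most $be^{(1+o(1))I_1b}$. Now let $p\downarrow0$.

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
From \eqref{eq:dstar}, $d_*\asymp\sqrt k+\log\gamma$. So $d_*\to\infty$, $d_*=o(k)$, and $n_0/d_*\le I_1d_*$. We prove four bounds, after which we let $\varepsilon\downarrow0$.

\emph{Bounds on $\De$.} Since $e^{-ck}\le1/\gamma$ eventually, (i) and Lemma~\ref{lem:test} give $\De\le(1+o(1))n_+$. If $N$ thresholds an e-detector, then \eqref{eq:fhi} and (ii) give $\PP_{0,Q}(N\le n_-)\le n_-/\gamma+e^{-ck}=o(1)$. Hence $\De\ge(1-o(1))n_-$.

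\emph{Upper bound on $\DA$.} Let $d=(1+\varepsilon)d_*$. At each time $n\le n_+$, raise an alarm if $U_n\le1/d$. If there is no alarm, estimate $\theta$ as in (i), and run the procedure of (iii) for the estimated value on the later observations.

For $\nu\ge n_+$, the conditional delay is at most $d$. For $\nu<n_+$, let $G$ be geometric with mean $d$ and let $m=n_+-\nu$. The conditional delay is then at most $\E(G\wedge m)+\PP(G>m)\,d=d$. Under $P_\theta$, the ARL is at least $\frac12(1-1/d)^{n_+}e^{(1-o(1))I_1d}$. The logarithm of this quantity is
\[
(1+\varepsilon)I_1d_*-\frac{n_0}{d_*}-o(d_*)=\log\gamma+(\varepsilon-o(1))I_1d_*\ \ge\ \log\gamma .
\]

\emph{Lower bound on $\DA$.} Suppose that $N$ satisfies \eqref{eq:arl} and $\JL(N)\le d:=(1-\varepsilon)d_*$. Let $H_n=\E_{0,Q}(N-n)_+$. Conditioning on $\cF_n$ gives
\[
H_n\le d\,\PP_{0,Q}(N>n)=d\,(H_n-H_{n+1}).
\]
Hence $\PP_{0,Q}(N>n)\le H_n\le de^{-n/d}$. Write $N=(N\wedge n_-)+(N-n_-)_+$, average the ARL over $\theta$, and use (ii) and (iv):
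\[
\gamma\le d+n_-e^{-ck}+\big(de^{-n_-/d}+e^{-ck}\big)\,e^{(1+o(1))I_1d}.
\]
Since $d=o(k)$ and $k=o(\gamma)$, the right side is $o(\gamma)+\exp\{\log\gamma-(\varepsilon-o(1))I_1d_*\}=o(\gamma)$. This is impossible for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Take $k=\gamma$, and let $\pi$ be the uniform law on $\Theta$. Add to each parity observation a coordinate in $\Theta$ that occasionally reveals $\theta$:
\[
Q'=Q\otimes\pi,\qquad P'_\theta=P_\theta\otimes\big((1-\tfrac1k)\pi+\tfrac1k\delta_\theta\big).
\]
By convexity, $\KL(P'_\theta\|Q')\le I_0+k^{-1}\log|\Theta|\le I_0+\log2<1$. Also $\KL(Q'\|P'_\theta)\le I_1-\log(1-1/k)<1$.

Use the extra coordinate of $X_1$ as a guess for $\theta$. From time two, run the procedure of (iii) for this guess, with ARL at least $k^2$ and delay $O(\log k)$. The guess is correct with probability at least $1/k$, so \eqref{eq:arl} holds and $\DA\lesssim\log\gamma$.

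Now let $N$ threshold an e-detector, and let $n=\lfloor k/4\rfloor$. The law $(P_\theta')^n$ is within $n/k$ of $(P_\theta\otimes\pi)^n$ in total variation. Together with \eqref{eq:fhi} and (ii) for $\varepsilon=1/2$, this gives
\[
\PP_{0,Q'}(N\le n)\le\frac n\gamma+\frac nk+e^{-ck}\le\frac12+o(1).
\]
Hence $\De\ge(\frac18-o(1))\gamma$.
\end{proof}

\subsection{Proofs for statements in Section~\ref{sec:rates}}\label{app:rates}

We need one lemma for the upper bounds and one for the lower bounds.

\begin{lemma}\label{lem:learn}
There is an absolute constant $c_0\in(0,1)$ such that the following holds in both problems. For $1\le t\le k$, let $\delta_t=\sqrt{c_0(t/k)^\kappa}$. From $t$ observations one can compute an odd function $g:\cX\to[-1,1]$ such that, if the observations have law $P\in\cP$, then $\int g\,dP\ge\delta_t$ with probability at least $\delta_t$.
\end{lemma}

\begin{proof}
Let $\Delta=\int g\,dP$. Since $\Delta\le1$, we have $\E\Delta\le\delta_t+\PP(\Delta\ge\delta_t)$. It therefore suffices to show that $\E\Delta\gtrsim(t/k)^{\kappa/2}$.

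\emph{Gaussian mean.} Let $Z=t^{-1/2}\sum_{i\le t}X_i$ and $g(x)=\sign\langle Z,x\rangle$. Let $Z_1=\langle Z,\theta\rangle\sim\mathcal N(\sqrt t,1)$, and let $Z_\perp=Z-Z_1\theta$, which is independent of $Z_1$. With $\Phi$ the standard normal distribution function, $\Delta=2\Phi(Z_1/\|Z\|_2)-1$. This is odd in $Z_1$, so reflecting the negative half-line gives
\[
\E\Delta=\E\big[\Delta\,(1-e^{-2\sqrt tZ_1})\,\one\{Z_1>0\}\big].
\]
The integrand is nonnegative. The event $\{Z_1\ge\sqrt t,\ \|Z_\perp\|_2^2\le2k\}$ has probability at least $1/4$. On it, $Z_1/\|Z\|_2\ge\sqrt{t/(3k)}$ and $1-e^{-2\sqrt tZ_1}\ge1-e^{-2}$. Hence $\E\Delta\gtrsim\sqrt{t/k}$.

\emph{Symmetry.} Let $g(x)=\sign(x)\sign(X')$, where $X'$ is the first observation with $|X'|=|x|$. Let $g(x)=0$ if there is none. Write $P(\pm i)=w_i(1\pm b_i)/2$ with $|b_i|\le1$. Then
\[
\E\Delta=\sum_iw_ib_i^2\,\big(1-(1-w_i)^t\big).
\]
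We have $\sum_iw_i|b_i|\ge1/8$, so the indices with $w_i\ge1/(16k)$ contribute at least $1/16$ to this sum. By Cauchy--Schwarz, they contribute at least $1/256$ to $\sum_iw_ib_i^2$. For each of them, $1-(1-w_i)^t\ge t/(32k)$. Hence $\E\Delta\gtrsim t/k$.
\end{proof}

For the lower bounds, we let observations arrive at the points of a Poisson process. Given a random triple $(P,Q,W)$, let $\bar P_u$ be the mixture law on the time interval $[0,u]$ of a Poisson process of rate $W$ with i.i.d.\ marks from $P$. Define $\bar Q_u$ in the same way, with marks from $Q$. For symmetry we adapt the heavy and light construction from closeness testing \cite{batu,dk}.

\begin{lemma}\label{lem:prior}
In both problems, for every $1\le m\le k/8$ there is a random triple $(P,Q,W)$, with $Q\in\cQ$ and $W\ge1$, such that:
\begin{enumerate}
\item[(a)] the event $\mathcal G=\{P\in\cP,\ W\le3,\ \KL(Q\|P)\le1\}$ has probability at least $1/2$;
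\item[(b)] $1+\chi^2(\bar P_u\|\bar Q_u)\le\exp\{5u(m/k)^\kappa\}$ for $0<u\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Gaussian mean.} Take $W=1$ and $\theta$ uniform on $\{\pm k^{-1/2}\}^k$. Then $\mathcal G$ always holds. Let $R=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. This variable lies in $[-1,1]$ and is sub-Gaussian with variance proxy $1/k$. Using $e^R-1\le R+R^2$ and Cauchy--Schwarz,
\[
1+\chi^2=\E e^{u(e^R-1)}\le\big(\E e^{2uR}\;\E e^{2uR^2}\big)^{1/2}\le e^{u^2/k}\,(1-4u/k)^{-1/4}\le e^{(u^2+2u)/k}\le e^{3um/k}.
\]

\emph{Symmetry.} Independently for each $i\le k$, call $i$ heavy with probability $m/k$, and light otherwise. For heavy $i$, set $w_i=1/m$ and $b_i=0$. For light $i$, set $w_i=1/k$ and choose $b_i=\pm1/2$ with equal probabilities. Let
\[
W=\sum_iw_i\ge1,\qquad Q(\pm i)=\frac{w_i}{2W},\qquad P(\pm i)=\frac{w_i(1\pm b_i)}{2W}.
\]
We always have $\KL(Q\|P)\le\frac12\log\frac43$. With probability at least $1/2$, there are at most $2m\le k/4$ heavy indices. In that case $W\le3$ and $\sum_i|P(i)-P(-i)|\ge\frac34\cdot\frac12\cdot\frac13=\frac18$. This proves (a).

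Under either mixture, the subprocesses with marks $\pm i$ are independent across $i$. Given its number of points, a subprocess has uniform arrival times that are independent of the signs. So only the count $j$ and the signs $\sigma\in\{\pm1\}^j$ matter. Let $p_x(j)$ denote the Poisson probabilities with mean $x$. The outcome $(j,\sigma)$ has probability at least $2^{-j}(m/k)\,p_{u/m}(j)$ under $\bar Q_u$. Its probability under $\bar P_u$ differs from that under $\bar Q_u$ by
\[
2^{-j}\Big(1-\frac mk\Big)\,p_{u/k}(j)\,\big(h_j(\sigma)-1\big),\qquad h_j(\sigma)=\frac12\prod_{l\le j}\Big(1+\frac{\sigma_l}2\Big)+\frac12\prod_{l\le j}\Big(1-\frac{\sigma_l}2\Big).
\]
Here $h_0=h_1=1$, and $2^{-j}\sum_\sigma(h_j(\sigma)-1)^2\le(5/4)^j$. Put $z=5um/(4k^2)\le1$. The $\chi^2$ divergence for one index is at most
\[
\frac km\sum_{j\ge2}\frac{p_{u/k}(j)^2}{p_{u/m}(j)}\Big(\frac54\Big)^j\le\frac{ek}{m}\sum_{j\ge2}\frac{z^j}{j!}\le\frac{ekz^2}{m}\le\frac{5u^2m}{k^3}.
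\]
The quantity $1+\chi^2$ is multiplicative over the $k$ indices, and $u\le m$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Upper bound on $\DA$.} By \eqref{eq:trivial}, it suffices to construct a valid procedure with delay at most $6h$, where $h=\lceil C(k^{\kappa/(2\kappa+1)}+\log\gamma)\rceil$ and $C$ is a large absolute constant.

Cut the stream into blocks of length $2h$, each with a training half and a testing half. Let $B=\lceil c_0h/8\rceil$ and $t_j=\min\{k,2^{j-1}Bh\}$, and let $J$ be the first $j\ge1$ with $t_j=k$. Group the blocks into epochs $0,1,\dots,J$. Epoch $j<J$ has $2^jB$ blocks, and epoch $J$ never ends. Let $g_0=0$. For $j\ge1$, let $g_j$ be the function of Lemma~\ref{lem:learn}, computed from $t_j$ training observations of epoch $j-1$. At the end of each block of epoch $j$, sum $g_j$ over the testing half. Raise an alarm if the sum is negative, and with probability $1/2$ if it is zero.

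Each $g_j$ is odd and each $Q\in\cQ$ is symmetric. So every block lying entirely after the change causes an alarm with conditional probability $1/2$. The delay is at most $2h+2\cdot2h=6h$.

Now fix $P\in\cP$ and suppose there is no change. Let $\mathcal E$ be the event that $\int g_j\,dP\ge\delta_{t_j}$ for all $1\le j\le J$. The $g_j$ are independent, $J\le2+\log_2k$, and $k\le h^3$. Therefore, for an absolute constant $C'$,
\[
\PP_{P,\infty}(\mathcal E)\ge(\sqrt{c_0}/k)^J\ge e^{-C'\log^2h}.
\]
Condition on all the training halves, with $\mathcal E$ holding. The blocks then cause alarms independently. By Hoeffding's inequality, a block of epoch $j\ge1$ does so with probability at most $\exp(-h\delta_{t_j}^2/2)$. For $1\le j<J$ and $C$ large,
\[
\frac{h\delta_{t_j}^2}{2}\ge2^{j-2}c_0\Big(\frac{c_0}{8}\Big)^\kappa\,\frac{h^{2\kappa+1}}{k^\kappa}\ge2^j .
\]
The conditional probability of reaching epoch $J$ is thus at least
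\[
2^{-B}\prod_{j\ge1}\big(1-e^{-2^j}\big)^{2^jB}\ge\exp\Big(-B-2B\sum_{j\ge1}2^je^{-2^j}\Big)\ge e^{-2B}.
\]
In epoch $J$, the mean number of blocks until an alarm is at least $e^{c_0h/2}$. For $C$ large, it follows that
\[
\E_{P,\infty}N\ge\exp\big(c_0h/2-2B-C'\log^2h\big)\ge e^{c_0h/8}\ge\gamma .
\]

\emph{A survival bound.} Let $\JL(N)\le d$ and $\ell=\lceil4d\rceil$. Suppose that $m\ge1$ satisfies
\begin{equation}\label{eq:m}
m\le k/8\qquad\text{and}\qquad(m/k)^\kappa\le\frac1{20\ell}.
\end{equation}
Take the triple of Lemma~\ref{lem:prior} and run $N$ on the marks. Let $\Pi_u$ be the number of arrivals by time $u$. The event $\{N>\Pi_u\}$ is determined by the process on $[0,u]$ and the independent uniform variables. Given the triple, $\Pi_u$ is independent of the marks. By Lemma~\ref{lem:lorden}(a), $W\ge1$ and $1-4^{-1/\ell}\ge1/(2\ell)$,
\[
\bar Q_u(N>\Pi_u)\le4\,\E\,4^{-\Pi_u/\ell}=4\,\E\exp\{-uW(1-4^{-1/\ell})\}\le4e^{-u/(2\ell)} .
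\]
Cauchy--Schwarz, Lemma~\ref{lem:prior}(b) and \eqref{eq:m} then give
\begin{equation}\label{eq:decay}
\bar P_u(N>\Pi_u)\le\big(4e^{-u/(2\ell)}\,e^{u/(4\ell)}\big)^{1/2}=2e^{-u/(8\ell)},\qquad0<u\le m .
\end{equation}

\emph{Lower bound on $\DA$.} Let $N$ satisfy \eqref{eq:arl}, and take $m=24\ell^2$. If \eqref{eq:m} fails, then $\ell\gtrsim k^{\kappa/(2\kappa+1)}$. Suppose that it holds. For a fixed $n$,
\[
\E[n\wedge\Pi_m\mid W]=W\int_0^m\PP(\Pi_u<n\mid W)\,du .
\]
On $\mathcal G$, apply \eqref{eq:residual} with $K=1$ at the independent time $t=\Pi_m$. Averaging over the triple and using \eqref{eq:decay},
\[
\frac\gamma2\le3\int_0^m\bar P_u(N>\Pi_u)\,du+e^{3\ell}\,\bar P_m(N>\Pi_m)\le48\ell+2 .
\]
In either case, $d\gtrsim\min\{\gamma,k^{\kappa/(2\kappa+1)}\}$. For every $k$, both problems contain a pair with $\KL(Q\|P)\le1$, so Lemma~\ref{lem:lorden}(b) also gives $d\gtrsim\log\gamma$. The two bounds together give the claim.

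\emph{Lower bound on $\De$.} Let $N$ threshold an e-detector, and take $m=24\ell$. If \eqref{eq:m} fails, then $\ell\gtrsim k^{\kappa/(\kappa+1)}$. Suppose that it holds. On $\mathcal G$, inequality \eqref{eq:fhi} bounds the conditional probability of $\{N\le\Pi_m\}$ by $3m/\gamma$. If $m\le\gamma/6$, this gives $\bar P_m(N>\Pi_m)\ge1/4$, while \eqref{eq:decay} gives the upper bound $2e^{-3}<1/4$. Hence $m>\gamma/6$, and $d\gtrsim\gamma$.

\emph{Upper bound on $\De$.} Each problem has a test on $O(k^{\kappa/(\kappa+1)})$ observations with both error probabilities at most $1/3$. In the Gaussian problem, apply Chebyshev's inequality to $n\|\bar X_n\|_2^2$, where $\bar X_n$ is the sample mean. This statistic has mean $k$ under $Q$, mean $k+n$ under $P$, and variance at most $2k+4n$.

For symmetry, we use the result of Chan et al.\ \cite{cdvv}. It states that $O(k^{2/3})$ observations from each of two unknown laws on $2k$ points suffice to distinguish equality from total variation distance at least $1/8$, with error probabilities at most $1/3$. Apply this test to one half of the sample and the negatives of the other half. The distance between the two laws is exactly $\sum_i|P(i)-P(-i)|$.

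In both problems, a majority vote over $O(\log\gamma)$ repetitions has level at most $1/\gamma$ and power at least $1/2$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\end{document}
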